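# Degree-Optimal Posterior Sampling Under Unknown Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter treats at most $B$ of $n$ units in each of $T$ rounds, and treatments spill over additively along an unobserved network. Gleich, Laber and Volfovsky (2026) bound the Bayesian regret of Thompson sampling in this problem by $R\sqrt{nTB\log(en/B)/2}$. Here $R$ is the scale of the total outcome, which is at least of order $\sigma\sqrt n$ when each unit has noise level $\sigma$. We determine the optimal rate. On networks of maximum degree $d$, the worst-case Bayesian regret at long horizons is
$$\Theta\Big(\sigma d\sqrt{nBT\log(1+n/d^2)}\Big),$$
with absolute constants, for every budget and every degree. For bounded degree this improves the earlier bound by a factor of order at least $\sqrt{n/\log n}$. The upper bound holds for every prior under Crossover Thompson Sampling, which recombines the optimal allocations of several posterior draws. The algorithm uses at most four draws per round on average, never exceeds the budget, and has no tuning parameter. Ordinary exact Thompson sampling does not attain the rate: we construct priors on which it is worse by a factor of order $n^{0.08}$.

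## 1 Introduction

A subsidy or an advertisement given to one person often changes the outcomes of that person's contacts. When only a few treatments are available in each period, the best recipients are those whose direct and indirect effects have the largest sum. The contacts are rarely recorded, so these sums have to be learned while the program runs.

Gleich, Laber and Volfovsky (2026), henceforth GLV, address this problem by Thompson sampling over the network and the effects jointly. Their main theorem uses the fact that additive spillovers make the total outcome linear in the treatment vector. It states that exact posterior sampling satisfies
$$\operatorname{BayesReg}_T\le R\sqrt{nTB\log(en/B)/2}. \tag{1}$$
GLV describe $R$ as a bound on the one-step regret, but it must also cover the noise. The information-ratio bound they invoke concerns the range of the observed total, and no bound free of $\sigma$ can survive the limit $\sigma\to\infty$. With independent noise of level $\sigma$ at each unit, (1) is therefore at best of order $\sigma n\sqrt{BT\log(en/B)}$.

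That analysis uses only the sum of the outcomes. On a sparse network each treatment moves a few outcomes, while the sum carries the noise of all $n$. Wang et al. (2026) show that unit-level outcomes help when there is no budget. For degree $d$ they obtain regret $\tilde O(nd\sqrt T)$, given the number of units that each treatment affects, and a lower bound $\Omega(n\sqrt{dT})$.

We find the exact order of the regret under a budget and show how posterior sampling can reach it. Throughout, let
$$\kappa_n(d)=d^2\log(1+n/d^2).$$

1. **A posterior sampler with recombination.** Crossover Thompson Sampling treats each unit with the same probability as Thompson sampling would at the same posterior. It changes only the dependence between treatments.
2. **A regret bound that adapts to the degree.** For every prior on networks of maximum degree $d$, the regret is $O(\sigma\sqrt{\kappa_n(d)\,nBT})$ plus a term polylogarithmic in $T$. A second bound has no additive term and allows random degrees (Theorem 1).
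3. **A matching lower bound.** No policy improves the leading term by more than an absolute constant, for any $n$, $B$ and $d$ (Theorem 2).
4. **A separation from Thompson sampling.** Exact Thompson sampling with the correct prior can be worse by a power of $n$ (Theorem 3). A sharper analysis of the algorithm in (1) therefore cannot give our bound.

Section 2 reviews earlier work and Section 3 sets out the model. Section 4 describes the algorithm, Section 5 states the guarantees, and Section 6 lists what remains open. All proofs are in the appendices.

## 2 Background and Related Work

**Adaptive experimentation under interference.** Neighborhood interference and its additive special case come from the literature on static experiments (Aronow and Samii, 2017; Sussman and Airoldi, 2017). Agarwal et al. (2024) and Jamshidi et al. (2025) study bandits with general neighborhood interference, where the bounds are exponential in the degree. The closest papers to ours are GLV and Wang et al. (2026). The latter work in a frequentist model with directed, row-sparse effects and no budget. Besides the bounds quoted above, they obtain $\tilde O(n(dT)^{2/3})$ without support information. They also show that policies using only the total outcome suffer $\Omega(\min\{n^{3/2}\sqrt T,nT\})$.

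**Posterior sampling.** The proof of (1) follows Russo and Van Roy (2016). Lattimore and Szepesvári (2019) replace entropy by a square-root potential for finite-armed bandits, and Bubeck and Sellke (2019) use coordinatewise potentials for semi-bandits. Our Lemma 2 is a version of their arguments. Thompson sampling is known to be inefficient when it pays to play costly but informative actions (Russo and Van Roy, 2018; Hao et al., 2021). In our separation the better policy pays nothing for its information: at every posterior, it has the same expected one-step regret as Thompson sampling.

**Randomization under a budget.** Bacchiocchi et al. (2026) treat adversarial bandits on $B$-subsets with scalar feedback, obtaining the rate in (1) with high probability. Cesari and Colomboni (2026) prove covariance bounds for maximum-entropy sampling of fixed size. Our Lemma 1 serves a similar purpose but needs only posterior draws, without knowledge of the marginals. The recombination step is a size-preserving form of uniform crossover from genetic algorithms (Syswerda, 1989).

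**Sparse estimation.** Collier et al. (2017) show that $\sigma^2\kappa_n(d)$ is the minimax squared error, up to constants, for estimating the sum of a $d$-sparse Gaussian mean. This explains the form of our rate, and our lower bounds use the same mixture calculation. The upper bounds use soft thresholding (Donoho and Johnstone, 1994) and variance-stabilizing weights for adaptive data (Hadad et al., 2021). The construction for Theorem 3 borrows the idea of local decoding (Katz and Trevisan, 2000).

## 3 Model

**Setup.** There are $n\ge3$ units and an unknown undirected network $\mathbf A$, whose maximum degree is $d_{\mathbf A}$. The pair $\Theta=(\mathbf A,\boldsymbol\theta)$ of network and outcome parameters is drawn from a known prior. Fix an integer $1\le B\le n$. In round $t$ the experimenter chooses $Z_t$ in $\mathcal Z_B=\{z\in\{0,1\}^n:\|z\|_1\le B\}$ and observes
$$Y_t=r(Z_t)+\varepsilon_t\in\mathbb R^n .$$
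The mean function $r$ is determined by $\Theta$. The noise vectors are independent $N(0,\sigma^2I)$ with $\sigma>0$.

**Outcome model.** We use the additive model of GLV with normalized means. It includes the linear-in-means model with bounded coefficients.

**Assumption 1 (Additive spillovers).** *We have $r(z)=\alpha+Mz$, where $M_{ij}=0$ whenever $i\ne j$ and $A_{ij}=0$. Moreover $r_i(z)\in[0,1]$ for all $i$ and all $z\in\mathcal Z_B$.*

Both $\alpha$ and $M$ are unknown, and the prior may correlate their entries arbitrarily.

**Maximization and regret.** The total mean outcome is $f(z)=\mathbf 1^\top r(z)=\mathbf 1^\top\alpha+s^\top z$, where the score $s_j$ is the sum of column $j$ of $M$. Let $Z^*$ maximize $f$ over $\mathcal Z_B$, with a fixed rule for ties. The Bayesian regret is
$$\operatorname{BayesReg}_T=\sum_{t=1}^T\mathbb E\,[f(Z^*)-f(Z_t)].$$
The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

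## 4 Thompson Sampling With Crossover

Since $f$ is affine, the expected outcome of a random allocation depends only on its marginals. What the allocation reveals about the network depends on its joint law. Thompson sampling copies the joint law of $Z^*$, under which treatments may be so dependent that spillovers cancel. We keep the marginals and weaken the dependence.

First append $B$ dummy coordinates, whose columns of $M$ and whose scores are zero. Pad each optimal allocation $z$ by setting the first $B-\|z\|_1$ dummies to one, so that it has exactly $B$ ones. Two padded allocations differ in an even number of coordinates. Their **crossover** agrees with them wherever they agree, and has ones on a uniformly random half of the other coordinates. It again has exactly $B$ ones, so deleting the dummies gives a feasible allocation.

> **Algorithm 1: Crossover Thompson Sampling.** In each round $t$:
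>
> 1. Draw two independent samples from the posterior of $\Theta$. Let $Z^1,Z^2$ be their padded optimal allocations.
> 2. If $Z^1=Z^2$, set $Z_t=Z^1$.
> 3. Otherwise, draw fresh independent pairs in the same way until a pair $Z^3\ne Z^4$ appears. Choose one of the six pairs among $Z^1,\dots,Z^4$ uniformly at random, and let $Z_t$ be its crossover.
> 4. Treat the real units selected by $Z_t$, observe $Y_t$, and update the posterior.

**Computational complexity.** If two draws disagree with probability $\pi>0$, the expected number of draws in the round is $2+\pi\cdot2/\pi=4$. Each draw requires one selection of the largest positive scores, and the crossover takes $O(n)$ time. As in (1), our guarantees assume exact posterior draws.

**The role of the second pair.** Under a binding budget, one unit can be treated only by leaving another untreated, so the data compare columns of $M$ with each other. The second pair supplies a comparison unit whose distribution is the same for all columns.

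## 5 Theoretical Guarantees

We first bound the regret of Algorithm 1 in terms of the degree. We then consider the weaker hypothesis under which (1) was stated. Finally we give two lower bounds, one for all policies and one for Thompson sampling.

### 5.1 Additive Spillovers

**Theorem 1 (Degree-adaptive posterior sampling).** *Suppose Assumption 1 holds. For every prior and every $T$, Algorithm 1 satisfies the following.*

*(a) Without any restriction on the network,*
$$\operatorname{BayesReg}_T\le C(1+\sigma)\sqrt{\mathbb E[(1+d_{\mathbf A})^2]\;nBT\log(2n)} .$$

*(b) If $d_{\mathbf A}\le d$ almost surely, for an integer $d\ge1$, then*
$$\operatorname{BayesReg}_T\le C\sigma\sqrt{\kappa_n(d)\,nBT}+Cn^{10}(\sigma+\sigma^{-1})^2\log^3(2T).$$

The leading term in (b) replaces the factor $R\sqrt{\log(en/B)}$ in (1) by $\sigma\sqrt{\kappa_n(d)}$. We always have $\kappa_n(d)\le n$, and $\kappa_n(d)$ has order $\log n$ for bounded $d$. For example, take $\sigma=1$, bounded degree and $B=n/5$. Then (1) has order at least $n^{3/2}\sqrt T$, while part (a) gives $O(n\sqrt{T\log n})$ at every horizon.

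The main difficulty is that a column can be compared accurately only with columns whose treatment is still being randomized, and this set keeps changing. We use the fact that the posterior variance of each $Z_j^*$ is a supermartingale. In expectation, a unit that is uncertain now was also randomized in the past. Past data can therefore select, for each relevant pair of columns, $O(d^2)$ outcomes that carry all but a small part of their difference. A square-root potential then bounds the cost of learning from those outcomes with no further logarithm. The selection occurs only in the proof.

### 5.2 Modular Collapse

GLV state (1) under modular collapse, which requires only the total outcome to be affine. Under that hypothesis, two of our lemmas give (1) without its logarithm.

**Proposition 1 (Modular collapse).** *In place of Assumption 1, suppose that $f$ is affine on $\mathcal Z_B$ and that the one-step regret is at most $R$. Then Algorithm 1 satisfies*
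$$\operatorname{BayesReg}_T\le15\,(R+2\sigma\sqrt n)\sqrt{nBT}.$$
*If instead the noise is any conditionally centered noise for which the observed total stays in a fixed interval of length $R$, the bound is $7R\sqrt{nBT}$.*

### 5.3 Lower Bounds

**Theorem 2 (Lower bound for all policies).** *For all $1\le d\le n-1$ and all $B$, $T$ and $\sigma$, there is a prior satisfying Assumption 1 and $d_{\mathbf A}\le d$ under which every policy has*
$$\operatorname{BayesReg}_T\ge c\min\Big\{BT,\ \sigma\sqrt{\kappa_n(d)\,nBT}\Big\}.$$

Let $\mathcal R_T$ be the supremum, over priors satisfying Assumption 1 and $d_{\mathbf A}\le d$, of the smallest achievable Bayesian regret. Theorems 1 and 2 immediately give its order.

**Corollary 1 (Optimal rate).** *Once $T$ exceeds a fixed polynomial in $n$, $\sigma$ and $1/\sigma$,*
$$c\,\sigma\sqrt{\kappa_n(d)\,nBT}\le\mathcal R_T\le C\sigma\sqrt{\kappa_n(d)\,nBT}.$$
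*If $\sigma\ge1$ and $d\le n^{0.49}$, this holds for all $T\ge\sigma^2\kappa_n(d)\,n/B$.*

The rate stops growing with the degree at $d\approx\sqrt n$, where $\kappa_n(d)$ reaches order $n$.

**Theorem 3 (Lower bound for Thompson sampling).** *Let $1\le b<a$ be integers with $K=\binom ab\ge4$. Set $n=3\cdot4^a$, $d=2^b$ and $\sigma=1$. For all $B\ge n/6$ and $T\ge K$, there is a prior satisfying Assumption 1 and $d_{\mathbf A}\le d$ under which exact Thompson sampling has*
$$\operatorname{BayesReg}_T\ge n\sqrt{KT}/110 .$$
*When $a=5b$, this is at least $c\,n^{0.08}$ times the regret of Algorithm 1 under the same prior. When $d=4$, it is at least $c\sqrt{\log n}$ times that regret.*

## 6 Limitations and Conclusion

**Limitations.** The results assume exact posterior draws, so they do not settle GLV's question about their Gibbs sampler. The additive term in Theorem 1(b) has a large power of $n$ that we have not optimized. Part (a) and Proposition 1 are the useful bounds at moderate horizons. We do not determine the worst-case regret of ordinary Thompson sampling, or whether it satisfies Proposition 1. The prior in Theorem 3 is strongly correlated, and the separation may not occur for independent edges. We report no experiments.

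**Conclusion.** With additive spillovers on an unknown network of degree $d$, the optimal long-horizon Bayesian regret under a budget has order $\sigma d\sqrt{nBT\log(1+n/d^2)}$. Posterior sampling attains this order once its allocations are recombined, and can miss it by a power of $n$ otherwise.

## A Proof of Theorem 1

All allocations are padded. The indices $j,k$ run over the $N=n+B\le2n$ coordinates, with standard basis $e_j$. The index $i$ runs over the $n$ outcomes.

Let $\mathcal F_t$ be generated by everything the algorithm has drawn or observed before round $t$. Write $\mathbb E_t$, $\mathbb P_t$ and $\operatorname{Cov}_t$ for conditioning on it. Given $\mathcal F_t$, the algorithm's draws in round $t$ are independent of $(\Theta,\varepsilon_t)$, so including them in the history does not change the posterior. Define
$$p_{t,j}=\mathbb P_t(Z_j^*=1),\qquad v_{t,j}=p_{t,j}(1-p_{t,j}),\qquad V_t=\sum_jv_{t,j},\qquad w_{t,j}=v_{t,j}/V_t,$$
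with $w_t=0$ if $V_t=0$. We drop the index $t$ when it is clear.

Each $v_{t,j}$ is a concave function of a martingale, and hence a supermartingale. Since $\sum_jp_j=B$ and $\sum_j(1-p_j)=n$, Cauchy–Schwarz gives
$$\sum_j\sqrt{v_{t,j}}\le\sqrt{nB}. \tag{2}$$

### A.1 Three Lemmas

**Lemma 1 (Contrasts from crossover).** *We have $\mathbb E_tZ_t=p_t$. Let $U$ be the set of coordinates where $Z^1$ and $Z^2$ differ. There are an $\mathcal F_t$-measurable vector $q$ and variables $\xi_{t,j}$, determined by $\mathcal F_t$ and the draws of round $t$, such that whenever $v_j>0$,*
$$\mathbb E_t\xi_j=0,\qquad\mathbb E_t[\xi_jZ_t]=e_j-q,\qquad\mathbb E_t\xi_j^2\le\frac{24}{v_j},\qquad|\xi_j|\le\frac{12}{v_j}\mathbf 1\{j\in U\}.$$
*When $v_j=0$ we take $\xi_j=0$.*

*Proof.* Work conditionally on $\mathcal F_t$. Given $U\ne\emptyset$, the four allocations have the same law, and a crossover has mean equal to the average of its parents. When $U=\emptyset$ we have $Z_t=Z^1$. Hence $\mathbb E_tZ_t=\mathbb E_tZ^1=p$.

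On $\{U\ne\emptyset\}$, let $k$ be the first coordinate where $Z^3$ and $Z^4$ differ. Given this event, $k$ is independent of $(Z^1,Z^2)$. Let $q$ be its conditional law.

Set $\xi_j=0$ unless $j\in U$ and $j\ne k$. In that case some pair among the four allocations differs at both $j$ and $k$. Indeed, if $Z^1$ and $Z^2$ agree at $k$, then one of $Z^3,Z^4$ differs from both at $k$, and it differs from one of them at $j$. Fix the first such pair, and let $2m$ be the number of coordinates where it differs. Its crossover has a one at $j$ and a zero at $k$ with probability $\gamma=m/(4m-2)>1/4$. Define
$$\xi_j=\frac{3}{\gamma v_j}(Z_{t,j}-Z_{t,k})\,\mathbf 1\{\text{this pair is chosen}\}.$$

The law of that crossover is invariant under exchanging coordinates $j$ and $k$. So, given the four allocations, $\xi_j$ has mean zero, $\xi_jZ_t$ has mean $(e_j-e_k)/(2v_j)$, and $\xi_j^2$ has mean at most $12/v_j^2$. These three statements also hold when $j=k$. Averaging, with $\mathbb P_t(j\in U)=2v_j$, gives the first three claims. The fourth follows from $\gamma>1/4$. ∎

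Let $\Delta_t=\mathbb E_t[f(Z^*)-f(Z_t)]$. Lemma 1 and the identity $\sum_j(Z_j^*-p_j)=0$ give
$$\Delta_t=\sum_j\mathbb E_t[(Z_j^*-p_j)s_j]=\sum_{j,k}w_k\,\mathbb E_t[(Z_j^*-p_j)(s_j-s_k)]. \tag{3}$$

**Lemma 2 (Square-root potential).** *Let $L_{t,j}$ be $\mathcal F_{t+1}$-measurable, and suppose*
$$m_{t,j}=\mathbb E_t[L_{t,j}^2\mid Z_j^*=0]+\mathbb E_t[L_{t,j}^2\mid Z_j^*=1]$$
*is finite, with the convention $m_{t,j}=0$ when $v_{t,j}=0$. Then*
$$\sum_{t\le T}\sum_j\mathbb E\big|\operatorname{Cov}_t(Z_j^*,L_{t,j})\big|\le2(nB)^{1/4}\Big(\sum_{t\le T}\sum_j\mathbb E\big[v_{t,j}^{3/2}m_{t,j}\big]\Big)^{1/2}.$$

*Proof.* Fix $t,j$ with $v=v_{t,j}>0$. Let $\varphi_0,\varphi_1$ be densities, with respect to a common measure, of the draws and outcomes of round $t$ given $\mathcal F_t$ and $Z_j^*=0,1$. Put
$$\psi^2=\tfrac12\int(\sqrt{\varphi_1}-\sqrt{\varphi_0})^2=1-\int\sqrt{\varphi_0\varphi_1}.$$
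By Bayes' rule, $v_{t+1,j}=v\varphi_0\varphi_1/\varphi^2$, where $\varphi=p_j\varphi_1+(1-p_j)\varphi_0$. Thus $\mathbb E_t\sqrt{v_{t+1,j}}=\sqrt v\,(1-\psi^2)$. Telescoping and (2) give
$$\sum_{t,j}\mathbb E\big[\sqrt{v_{t,j}}\,\psi_{t,j}^2\big]\le\sqrt{nB}.$$
Next, factor $\varphi_1-\varphi_0$ as a difference of squares and apply Cauchy–Schwarz:
$$\big|\operatorname{Cov}_t(Z_j^*,L_{t,j})\big|=v\,\Big|\int L_{t,j}(\varphi_1-\varphi_0)\Big|\le2v\psi\sqrt{m_{t,j}}=2\,(v^{1/4}\psi)\,(v^{3/4}\sqrt{m_{t,j}}).$$
Cauchy–Schwarz over $t$, $j$ and the expectation finishes the proof. ∎

The third lemma converts estimation error into regret. Fix $t\ge2$ and $\mathcal F_u$-measurable thresholds $\rho_u>0$ for $u<t$. For each pair $(j,k)$ define
$$\omega_u^{jk}=\sqrt{v_{u,j}\wedge v_{u,k}}\;\mathbf 1\{v_{u,j}\wedge v_{u,k}\ge\rho_u\},\qquad\zeta_u^{jk}=\omega_u^{jk}(\xi_{u,j}-\xi_{u,k}),\qquad\Omega^{jk}=\sum_{u<t}\omega_u^{jk}.$$
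We omit the superscripts when the pair is clear. By Lemma 1,
$$\mathbb E_u\zeta_u=0,\qquad\mathbb E_u[\zeta_uZ_u]=\omega_u(e_j-e_k),\qquad\mathbb E_u\zeta_u^2\le96,\qquad\zeta_u^2\le576/\rho_u. \tag{4}$$

Call $j$ *stale* if $v_{u,j}<\rho_u$ in more than a quarter of the rounds $u<t$. Call a pair *fresh* if neither member is stale. These properties are $\mathcal F_t$-measurable. Put $\bar\rho_t=(t-1)^{-1}\sum_{u<t}\mathbb E\rho_u$.

**Lemma 3 (From estimation to regret).** *Let $b_{jk}$, $\Xi\ge0$ and $\bar b\ge0$ be arbitrary random variables. Suppose $|b_{jk}|\le\Xi/\Omega^{jk}$ for fresh pairs and $|b_{jk}|\le\bar b$ for all other pairs. Then*
$$\mathbb E\sum_{j,k}w_{t,k}\,|Z_j^*-p_{t,j}|\,|b_{jk}|\le\frac{12\sqrt{nB}}{t-1}\|\Xi\|_{L^2}+8\sqrt{nB\bar\rho_t}\;\|\bar b\|_{L^2}.$$
*If $\bar b\le n$, the last term can be replaced by $32n^2\bar\rho_t$.*

*Proof.* Put $\mu_{jk}=w_{t,k}|Z_j^*-p_{t,j}|$. Then $\sum_{j,k}\mu_{jk}\le2B$ and $\mathbb E_t\mu_{jk}=2v_{t,j}w_{t,k}$, which is symmetric in $j,k$. So for nonnegative $\mathcal F_t$-measurable $x_j$,
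$$\mathbb E\sum_{j,k}\mu_{jk}(x_j+x_k)=4\sum_j\mathbb E[v_{t,j}x_j]. \tag{5}$$

The supermartingale property gives $\mathbb E[v_{t,j}\mathbf 1\{v_{u,j}<\rho_u\}]\le\mathbb E\rho_u$. Hence $\mathbb E[v_{t,j}\mathbf 1\{j\text{ stale}\}]\le4\bar\rho_t$. By (5), the pairs that are not fresh have expected total $\mu$-mass at most $16N\bar\rho_t\le32n\bar\rho_t$. Their contribution is at most $32n^2\bar\rho_t$ if $\bar b\le n$. In general, Cauchy–Schwarz bounds it by $(2B\,\mathbb E\bar b^2)^{1/2}(32n\bar\rho_t)^{1/2}$.

For a fresh pair, $\omega_u>0$ in at least $(t-1)/2$ rounds. Jensen's inequality for $y\mapsto y^{-2}$ over those rounds gives
$$(\Omega^{jk})^{-2}\le\frac{8(x_j+x_k)}{(t-1)^3},\qquad\text{where }x_j=\sum_{u<t:\ v_{u,j}>0}\frac1{v_{u,j}}.$$
The supermartingale property gives $\mathbb E[v_{t,j}x_j]\le t-1$. By (5),
$$\mathbb E\sum_{\text{fresh }(j,k)}\mu_{jk}(\Omega^{jk})^{-2}\le\frac{64n}{(t-1)^2}.$$
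By Cauchy–Schwarz, the fresh pairs contribute at most $(2B\,\mathbb E\Xi^2)^{1/2}\cdot8\sqrt n/(t-1)$. ∎

In the rest of this appendix, $G=G^{jk}=M(e_j-e_k)$. Its entries lie in $[-1,1]$ and sum to $s_j-s_k$. At most $2(1+d_{\mathbf A})$ of them are nonzero.

### A.2 Part (a)

Let $D=1+d_{\mathbf A}$ and $\ell=\log(2n)$. By (3), the first round costs at most $4B\,\mathbb ED$. Fix $t\ge2$ and take $\rho_u=\ell/t$ for all $u<t$. For each pair put
$$S=\sum_{u<t}\zeta_uY_u,\qquad X=S-\Omega G.$$
By (4), $X$ is a sum of martingale differences given $\Theta$.

Let $\lambda=\sqrt{\ell/t}\,/\,(24(1+\sigma))$ and $x=\pm\lambda\zeta_uY_{u,i}$. We have $|\lambda\zeta_u|\le1/(1+\sigma)$ and $|Y_{u,i}|\le(1+\sigma)(1+|\varepsilon_{u,i}|/\sigma)$. The noise is independent of $\zeta_u$. Conditionally on $\Theta$ and $\mathcal F_u$, it follows that
$$\log\mathbb Ee^{x-\mathbb Ex}\le\tfrac12\mathbb E[x^2e^{|x|}]\le C\lambda^2(1+\sigma)^2\,\mathbb E_u\zeta_u^2\le C_1\ell/t$$
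for an absolute constant $C_1$. Therefore $\mathbb Ee^{\lambda|X_i|}\le2e^{C_1\ell}$.

Set $\tau=(C_1+8)\ell/\lambda$, so that $\tau\le C(1+\sigma)\sqrt{t\ell}$. Since $y_+^2\le e^y$,
$$\mathbb E(|X_i|-\tau)_+^2\le\lambda^{-2}(2n)^{-6}.$$
There are at most $(2n)^3$ triples $(i,j,k)$. Hence $\Xi_0=\sum_{i,j,k}(|X_i^{jk}|-\tau)_+$ satisfies $\|\Xi_0\|_{L^2}\le1/\lambda\le\tau$.

For a fresh pair define
$$\hat s_{jk}=\Omega^{-1}\sum_i\operatorname{sign}(S_i)\,(|S_i|-\tau)_+,$$
and put $\hat s_{jk}=0$ otherwise. The $i$th summand differs from $\Omega G_i$ by at most $2\tau\mathbf 1\{G_i\ne0\}+(|X_i|-\tau)_+$. So $b_{jk}=s_j-s_k-\hat s_{jk}$ satisfies the hypotheses of Lemma 3 with $\Xi=4D\tau+\Xi_0$ and $\bar b=2D$.

Since $\hat s_{jk}$ is $\mathcal F_t$-measurable, we may replace $s_j-s_k$ by $b_{jk}$ in (3). Lemma 3 then gives
$$\mathbb E\Delta_t\le C(1+\sigma)\|D\|_{L^2}\sqrt{nB\ell/t}.$$
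Summing over $t$ proves (a). ∎

### A.3 Part (b)

Now let $D=d+1$, $\kappa=\kappa_n(D)$ and $h=\min\{n,4D^2\}$. Then $\kappa\le4\kappa_n(d)$ because $D\le2d$. Also $h\le4\kappa$: if $4D^2<n$ then $\kappa\ge D^2\log5$, and otherwise $\kappa\ge(n/4)\log5$ because $\kappa_n$ is increasing. The first round costs at most $n$.

**Step 1: Prediction error.** Let $\bar r_t=\mathbb E_tr$ and $\delta_t=r-\bar r_t$. Both are affine functions. Put
$$x_t=(1,Z_{t,1},\dots,Z_{t,n}),\qquad\Lambda_t=(n+1)I+\sum_{u<t}x_ux_u^\top .$$
Outcome $i$ follows a linear model in $x_t$ whose coefficient vector $\beta_i$ has norm at most $\sqrt{n+1}$. We use two facts from Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11). First, for each value of $\Theta$, with probability at least $1-1/(nT^2)$ the ridge estimator satisfies
$$\|\hat\beta_{t,i}-\beta_i\|_{\Lambda_t}\le\sigma\sqrt{\log(\det\Lambda_t/\det\Lambda_1)+2\log(nT^2)}+n+1. \tag{6}$$
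Second,
$$\sum_{t\le T}\|x_t\|^2_{\Lambda_t^{-1}}\le2\log(\det\Lambda_{T+1}/\det\Lambda_1)\le2(n+1)\log(2T).$$

Let $\mathcal C_t$ be the $\mathcal F_t$-measurable set of parameters satisfying (6) for every $i$. Then $\mathbb P(\Theta\notin\mathcal C_t)\le T^{-2}$. The mean vectors at $Z_t$ of two members of $\mathcal C_t$ have squared distance at most $\Gamma\|x_t\|^2_{\Lambda_t^{-1}}$, where $\Gamma=C(1+\sigma^2)n^3\log(2T)$. For any two parameters the squared distance is at most $n$. By Jensen's inequality,
$$\|\delta_t(Z_t)\|^2\le\Gamma\|x_t\|^2_{\Lambda_t^{-1}}+n\mathbf 1\{\Theta\notin\mathcal C_t\}+n\,\mathbb P_t(\Theta\notin\mathcal C_t).$$
Define $\eta_t=\Gamma\,\mathbb E_t\|x_t\|^2_{\Lambda_t^{-1}}+2nT\,\mathbb P_t(\Theta\notin\mathcal C_t)$. Since $Z_t$ is independent of $\Theta$ given $\mathcal F_t$,
$$\mathbb E_t\big[\|\delta_t(Z_t)\|^2\mid\mathcal E\big]\le\eta_t\quad\text{for every event }\mathcal E\text{ determined by }\Theta\text{ with }\mathbb P_t(\mathcal E)\ge1/T. \tag{7}$$

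Choose the thresholds $\rho_t=K_0(\eta_t+1/t)$, where $K_0=n^4(1+\sigma^{-2})$. The bounds above give $\sum_{t\le T}\mathbb E\eta_t\le C(1+\sigma^2)n^4\log^2(2T)$, so
$$\sum_{t\le T}\mathbb E\rho_t\le Cn^8(\sigma+\sigma^{-1})^2\log^2(2T). \tag{8}$$

**Step 2: Selecting outcomes.** Fix $2\le t\le T$. We construct $\mathcal F_t$-measurable sets $H^{jk}$ of $h$ outcomes such that $b_{jk}=\sum_{i\notin H^{jk}}G_i^{jk}$ satisfies
$$\Omega^{jk}|b_{jk}|\le\Xi\ \text{ for all }j,k,\qquad\|\Xi\|_{L^2}\le C\sigma\sqrt{\kappa t}. \tag{9}$$
If $h=n$, take all the outcomes and $\Xi=0$. Otherwise $h=4D^2<n$. In that case put
$$S=\sum_{u<t}\big\{\zeta_u\,(Y_u-\bar r_u(Z_u))+\omega_u\,\mathbb E_uG\big\},\qquad X=S-\Omega G,$$
and let $H$ consist of the $h$ indices with the largest $|S_i|$.

Since $4D^2-2D\ge2D^2$, the set $H$ contains a set $I$ of $2D^2$ indices at which $G$ vanishes. For $i\notin H$ we therefore have
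$$\Omega|G_i|\le|X_i|+|S_i|\le|X_i|+\|X_I\|_1/(2D^2).$$
Summing over the at most $2D$ indices $i\notin H$ with $G_i\ne0$ gives the first part of (9), with
$$\Xi=\max_{j,k}\Big\{\|X^{jk}_{\operatorname{supp}G^{jk}}\|_1+\frac1D\max_{|I|=2D^2}\|X_I^{jk}\|_1\Big\}. \tag{10}$$

To bound $\Xi$, let $Q_u=\sum_{u'\le u}\zeta_{u'}^2$ and write $X=X'+X''+X'''$, where
$$X'=\sum_{u<t}\zeta_u\mathbf 1\{Q_u\le192t\}\,\varepsilon_u,\qquad X''=\sum_{u<t}\zeta_u\mathbf 1\{Q_u>192t\}\,\varepsilon_u,$$
$$X'''=\sum_{u<t}\big\{\zeta_u\delta_u(Z_u)-\omega_u(G-\mathbb E_uG)\big\}.$$

*The term $X'$.* Condition on $\Theta$, which fixes the supports in (10). Each coefficient in $X'$ is determined before its noise vector is drawn, and the squared coefficients sum to at most $192t$. So for every fixed vector $y$, the variable $y^\top X'$ is sub-Gaussian with variance proxy $192t\sigma^2\|y\|^2$. The largest absolute value among $J$ sub-Gaussian variables with proxy $\nu$ has second moment at most $C\nu\log(2J)$.

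Write each $\ell_1$ norm in (10) as a maximum over signs. The first norm involves at most $N^22^{2D}$ variables, with $\|y\|^2\le2D$. The second involves at most $N^22^{2D^2}\binom n{2D^2}$ variables, with $\|y\|^2=2$. The contribution of $X'$ to $\mathbb E\Xi^2$ is thus at most
$$C\sigma^2t\,\big(D\log n+D^2\log(en/D^2)\big)\le C\sigma^2t\kappa.$$
The last inequality uses $n>4D^2$ and $\log n\le\log(n/D^2)+2D$.

*The term $X''$.* By (4), $\zeta_u^2\le\chi:=576t/K_0$ for $u<t$. Also $Q_{t-1}\le96t+W$, where $W=\sum_{u<t}(\zeta_u^2-\mathbb E_u\zeta_u^2)$ satisfies $\mathbb EW^2\le96t\chi$. Hence
$$\sum_{u<t}\zeta_u^2\mathbf 1\{Q_u>192t\}\le\chi+(W-96t)_+\le\chi+\frac{W^2}{384t}.$$
It follows that $\mathbb E\|X''\|^2\le\frac54n\sigma^2\chi$.

*The term $X'''$.* By (4), this is a sum of martingale differences given $\Theta$. By (4) and (7),
$$\mathbb E\|X'''\|^2\le\sum_{u<t}\mathbb E[576\,\eta_u/\rho_u]\le\chi.$$

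Bounding a maximum over pairs by a sum, we obtain
$$\mathbb E\max_{j,k}\|X''+X'''\|_1^2\le CN^2n(1+n\sigma^2)\,t/K_0\le C\sigma^2t.$$
This proves (9).

Now apply Lemma 3 with $\bar b=n$ and sum over $t$, using (8). The omitted outcomes contribute to (3), over all rounds, at most
$$C\sigma\sqrt{\kappa nBT}+Cn^{10}(\sigma+\sigma^{-1})^2\log^3(2T). \tag{11}$$

**Step 3: Learning from the selected outcomes.** What remains of (3) is $\sum_j\operatorname{Cov}_t(Z_j^*,\tilde s_j)$, where
$$\tilde s_j=\sum_kw_k\sum_{i\in H^{jk}}G_i^{jk},\qquad|\tilde s_j|\le n.$$
If $v_j<\rho_t$, the $j$th covariance is at most $2n\rho_t$. By (8), these terms are absorbed in (11). For such $j$, and for $t=1$, put $L_{t,j}=0$.

If $v_j\ge\rho_t$, define
$$y_j=\sum_kw_k(\xi_j-\xi_k)\mathbf 1_{H^{jk}}\in\mathbb R^n,\qquad L_{t,j}=y_j^\top\big(Y_t-\bar r_t(Z_t)\big).$$
By Lemma 1, $\mathbb E[L_{t,j}\mid\Theta,\mathcal F_t]=\tilde s_j-\mathbb E_t\tilde s_j$. Thus $\operatorname{Cov}_t(Z_j^*,L_{t,j})=\operatorname{Cov}_t(Z_j^*,\tilde s_j)$.

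Lemma 1 also gives $\|y_j\|\le\sqrt h\,(|\xi_j|+12|U|/V)$. Since $|U|\le2B$, $\mathbb E_t|U|=2V$ and $V\ge v_j$,
$$\mathbb E_t\|y_j\|^2\le Ch\Big(\frac1{v_j}+\frac BV\Big),\qquad\|y_j\|\le\frac{36n\sqrt h}{v_j}.$$

Both values of $Z_j^*$ have posterior probability at least $v_j\ge\rho_t\ge1/T$, so (7) applies to them. We have $L_{t,j}=y_j^\top(\varepsilon_t+\delta_t(Z_t))$, and $y_j$ is independent of $(\Theta,\varepsilon_t)$ given $\mathcal F_t$. Therefore
$$m_{t,j}\le2\sigma^2\,\mathbb E_t\|y_j\|^2+\frac{2(36n)^2h\,\eta_t}{v_j^2}\le C\sigma^2h\Big(\frac1{v_j}+\frac BV\Big),$$
where we used $\eta_t/v_j\le1/K_0\le\sigma^2/n^2$. By (2) and $\sum_jv_j^{3/2}\le V$,
$$\sum_jv_j^{3/2}m_{t,j}\le C\sigma^2h\,(\sqrt{nB}+B)\le C\sigma^2\kappa\sqrt{nB}.$$
Lemma 2 now bounds the sum of these covariances over all rounds by $C\sigma\sqrt{\kappa nBT}$. Adding (11) proves (b). ∎

## B Proof of Proposition 1

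Lemmas 1 and 2 and identity (3) need only that $f$ is affine, with slope $s$. Put $L_{1,j}=0$, and for $t\ge2$ put
$$L_{t,j}=\xi_{t,j}(\mathbf 1^\top Y_t-\mathbf 1^\top Y_1).$$
When $v_j>0$, its mean given $\Theta$ and $\mathcal F_t$ is $s_j-q^\top s$. The shift $q^\top s$ is the same for all $j$, so $\Delta_t=\sum_j\operatorname{Cov}_t(Z_j^*,L_{t,j})$ for $t\ge2$.

Let $W=(R+|\mathbf 1^\top\varepsilon_1|)^2+n\sigma^2$. Then $\mathbb E[L_{t,j}^2\mid\Theta,\mathcal F_t]\le24W/v_j$. Conditional Cauchy–Schwarz gives
$$v_j^{3/2}m_{t,j}\le24\sqrt{(1-p_j)\,\mathbb E_t[W^2Z_j^*]}+24\sqrt{p_j\,\mathbb E_t[W^2(1-Z_j^*)]}.$$
The variable $W$ is independent of $\Theta$. By Cauchy–Schwarz again, the right side has expectation at most $48\sqrt{v_{1,j}}\,\|W\|_{L^2}$. Moreover,
$$\|W\|_{L^2}\le(R+3^{1/4}\sigma\sqrt n)^2+n\sigma^2\le(R+2\sigma\sqrt n)^2.$$
By Lemma 2 and (2), rounds $2,\dots,T$ cost at most $2\sqrt{48}\,(R+2\sigma\sqrt n)\sqrt{nBT}$. The first round costs at most $R$, which proves the first claim.

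For the second claim, subtract the midpoint of the interval in place of $\mathbf 1^\top Y_1$, in every round including the first. Then $m_{t,j}\le12R^2/v_j$, and Lemma 2 gives $2\sqrt{12}\,R\sqrt{nBT}\le7R\sqrt{nBT}$. ∎

## C Proof of Theorem 2

Both lower bounds use the following lemma.

**Lemma 4 (A hidden set of responders).** *Fix a policy, a family of allocations called probes, a function $r^0$, integers $1\le k\le m$, and a set $I$ of at least $m$ units. Under $\mathbb P_0$ the mean function is $r^0$. Under $\mathbb P_1$, a uniformly random $k$-subset $S\subset I$ is drawn once, and every allocation $z$ that the policy can play has mean $r^0(z)+\gamma\mathbf 1\{z\text{ is a probe}\}\mathbf 1_S$. Let $J$ count the probes played in $T$ rounds. If $t_0>0$ and*
$$t_0\gamma^2\le\sigma^2\log\big(1+m/(20k^2)\big),$$
*then $\mathbb P_1(J>t_0)\le\mathbb P_0(J>t_0)+1/8$.*

*Proof.* Generate in advance two lists of residuals $Y_t-r^0(Z_t)$, one for successive probes and one for all other rounds. The event $\{J>t_0\}$ is determined by the policy's random seed, the second list, and the first $\lfloor t_0\rfloor$ entries of the first list. Only those entries have different laws under $\mathbb P_0$ and $\mathbb P_1$, and they are independent of the seed and the second list.

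Let $S'$ be an independent copy of $S$, and put $\lambda=\lfloor t_0\rfloor\gamma^2/\sigma^2$. The $\chi^2$ divergence between the two laws is $\mathbb Ee^{\lambda|S\cap S'|}-1$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). Hence
$$\mathbb Ee^{\lambda|S\cap S'|}\le\exp\Big(\frac{k^2}m(e^\lambda-1)\Big)\le e^{1/20}.$$
The total variation distance is therefore at most $\frac12\sqrt{e^{1/20}-1}<1/8$. ∎

**The prior.** Let $m=\lfloor n/3\rfloor\ge n/5$ and $k=\min\{d,m\}$. Set
$$q=\frac{\min\{B,m\}}{64m},\qquad t_0=16qT,\qquad\gamma=\min\Bigg\{\frac1{2k},\ \sigma\sqrt{\frac{\log(1+m/(20k^2))}{t_0}}\Bigg\}.$$
Designate $m$ units as sources and $2m$ others as a pool. Join source $j$ to a $k$-subset $S_j$ of the pool. Choose $(S_1,\dots,S_m)$ uniformly among the tuples in which each pool unit lies in at most $k$ sets. Then $d_{\mathbf A}\le d$.

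Any $m-1$ sets fill at most $m-1$ pool units to this limit. So such tuples exist, and given the other sets, $S_j$ is a uniform $k$-subset of a set of at least $m$ units.

Independently draw bits $X_j\sim\operatorname{Bernoulli}(q)$. Let $\alpha_i=1/2$ for all $i$. The column of source $j$ is
$$\gamma X_j\mathbf 1_{S_j}-(k\gamma/2)\,e_j,$$
and all other columns are zero. Assumption 1 holds because $k\gamma\le1/2$. Source $j$ has score $(k\gamma/2)(2X_j-1)$. Below we measure gains over the baseline in units of $k\gamma/2$.

**The gain of a policy.** Fix a source $j$, and condition on the sets and bits of all other sources. Let $J$ count the rounds in which $j$ is treated, and let $\mathbb P_x$ be the law given $X_j=x$. The expected gain from $j$ is $q\,\mathbb E_1J-(1-q)\mathbb E_0J$.

If $\mathbb P_0(J>t_0)\ge1/8$, this is at most $qT-t_0/16=0$. Otherwise Lemma 4, with the probes $\{z:z_j=1\}$, gives $\mathbb E_1J\le t_0+T/4\le T/2$. In both cases the gain from $j$ is at most $qT/2$. The policy therefore gains at most $mqT/2$ in total.

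**The optimal gain.** The optimal gain per round is $\min\{B,\sum_jX_j\}$. By Markov's inequality, its expectation is at least
$$mq\,\mathbb P\big(\operatorname{Bin}(m-1,q)<B\big)\ge\tfrac{63}{64}\,mq.$$
Restoring the units, $\operatorname{BayesReg}_T\ge k\gamma\,mqT/5$.

We have $mq\ge B/320$. If $\gamma=1/(2k)$, the regret is at least $cBT$. Otherwise it is at least
$$c\,\sigma\sqrt{k^2\log\big(1+m/(20k^2)\big)\,nBT}.$$
Finally, $m\ge n/5$, $d/5\le k\le d$ and concavity of the logarithm give $k^2\log(1+m/(20k^2))\ge c\,\kappa_n(d)$. ∎

## D Proof of Theorem 3

We choose a prior under which the spillovers within a block cancel whenever Thompson sampling guesses that block wrongly.

**The prior.** Let $g=2^a$. Divide the $n=3g^2$ units into $g$ blocks of $g$ sources and a pool of $2g^2$ units. Index the sources of each block by $x\in\{0,1\}^a$. A *label* is a $b$-subset $F\subset\{1,\dots,a\}$, so there are $K$ labels. Define
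$$\chi_F(x)=(-1)^{\sum_{l\in F}x_l},\qquad z_x^F=\frac{1+\chi_F(x)}2,\qquad t_0=\frac{2T}K,\qquad\gamma=\sqrt{\frac{\log(21/20)}{t_0}}.$$
Since $T\ge K$, we have $\gamma<1/4$.

Give each block an independent uniform label $F$. Fixing the coordinates outside $F$ partitions the block into $g/d$ subcubes of size $d$. Assign $d$ pool units, called responders, to each subcube. Choose all $g^2$ responders uniformly without replacement, independently of the labels. Join each responder to every source in its subcube. All degrees are then at most $d$.

For a responder $i$ of the subcube $Q$, and $x\in Q$, set
$$M_{ix}=(2\gamma/d)\,\chi_F(x).$$
Set $M_{ii}=-1/4$ for every pool unit, and let all other entries of $M$ be zero. Let $\alpha_i=1/2$ for all $i$. The function $\chi_F$ takes each sign on half of $Q$, so each responder's spillover lies in $[-\gamma,\gamma]$. Thus Assumption 1 holds.

**The allocations of Thompson sampling.** Source $x$ has score $2\gamma\chi_F(x)$, and every pool unit has score $-1/4$. The unique optimal allocation plays $z^F$ in each block and leaves the pool untreated. It is feasible because it treats $g^2/2=n/6$ units. After any history, Thompson sampling therefore leaves the pool untreated and plays $z^{F'}$ in each block, for some label $F'$.

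If $F'\ne F$, some coordinate lies in $F\setminus F'$. Flipping it preserves $Q$ and $z_x^{F'}$, and reverses the sign of $\chi_F(x)$. Hence every responder $i$ of the block has spillover
$$\sum_{x\in Q}M_{ix}z_x^{F'}=\gamma\,\mathbf 1\{F'=F\}. \tag{12}$$
A wrong label in a block thus costs $g\gamma$ in that round.

**The regret.** Fix a block, and condition on the labels and responder assignments of all other blocks. The $g$ responders of this block form a uniform subset of at least $g^2$ remaining pool units, independently of its label.

Let $\mathbb P_F$ be the law of the run when the block has label $F$. Let $\mathbb P_0$ be the law of the same policy when the columns of this block are set to zero. The policy is defined on every history, because the prior has finite support and Gaussian likelihoods are positive. Let $J_F$ count the rounds in which the block plays $z^F$.

Since $\sum_FJ_F=T$, we have
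$$\frac1K\sum_F\mathbb P_0(J_F>t_0)\le\frac{T}{Kt_0}=\frac12.$$
By (12), Lemma 4 applies to $\mathbb P_0$ and $\mathbb P_F$, with $k=g$ and $m=g^2$. It gives $K^{-1}\sum_F\mathbb P_F(J_F\le t_0)\ge3/8$. Since $t_0\le T/2$, the expected regret of the block is at least $\frac3{16}Tg\gamma$. Summing over the $g$ blocks,
$$\operatorname{BayesReg}_T\ge\frac{nT\gamma}{16}=\frac n{16}\sqrt{\frac{KT\log(21/20)}2}\ge\frac{n\sqrt{KT}}{110}.$$

**Comparison with Algorithm 1.** By Theorem 1(a), Algorithm 1 has regret at most $Cnd\sqrt{T\log n}$ under the same prior. The ratio of the two regrets is therefore at least $c\sqrt{K/(4^ba)}$. For $b=2$ this is at least $c\sqrt{\log n}$.

For $a=5b$, the distribution $\operatorname{Bin}(a,1/5)$ has mode $b$, so $K(1/5)^b(4/5)^{4b}\ge1/(a+1)$. Equivalently, $K/4^b\ge(5/4)^a/(a+1)$. The ratio is then at least $c\,(5/4)^{a/2}/a$. Since $n=3\cdot4^a$ and $\log(5/4)/\log16>0.0804$, this is at least $c\,n^{0.08}$. ∎
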